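# Learning Concentrated Measurements for Arbitrary Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study binary classification of quantum states with respect to measurement classes that are concentrated on a set of $m$ Pauli operators. Heidari and Szpankowski learn such classes with error about $2\,\mathsf{opt}+\varepsilon$ from up to $m^2/\varepsilon^2$ samples, provided that the average input state is maximally mixed. We remove this assumption. For arbitrary unknown states, our learner reaches error $2\,\mathsf{opt}(1-\mathsf{opt})+\eta/2+\varepsilon$ from $O(m(r+\log\frac1\varepsilon)/\varepsilon)$ samples. Here $\eta$ is the concentration parameter and $2r$ is the binary rank of the anticommutation matrix of the set. We determine the best attainable error exactly, as a function of $\mathsf{opt}$ and $\eta$. In particular, lowering the factor 2 takes exponentially many samples, in contrast with classical polynomial regression. We also show that a learner given only the Pauli set may need $\Omega(mr/\varepsilon)$ samples, and cannot run in polynomial time if quantum-secure pseudorandom functions exist. For a maximally mixed input, we give a polynomial-time learner that uses $O(m/\varepsilon)$ samples for every Pauli set.

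## 1. Introduction

In quantum state classification, a learner receives independent samples, each consisting of a $d$-qubit state and a classical label. It must output a measurement that predicts the label of a new state. Heidari and Szpankowski [HS21a] studied this task for classes $\mathcal C$ whose members have Pauli coefficients of $\ell_2$ norm at most $\eta$ outside a *degree set* $\mathcal A$ of $m$ Pauli strings. Their main result [HS21a, Theorem 3.5] is that a quantum low-degree algorithm (QLD) attains error

$$2\,\mathsf{opt}_{\mathcal C}+2\eta+\varepsilon$$

with probability $1-\delta$ from $S(\mathcal A,\delta)/\varepsilon^2$ samples. The quantity $S(\mathcal A,\delta)$ is defined by covering $\mathcal A$ with compatible, that is commuting, subsets. Its order is $m\log(m/\delta)$ if all the strings commute, and $m^2\log(1/\delta)$ if no two do.

That theorem assumes that the average input state is maximally mixed. The assumption forces one of the two states being classified to have rank at least $2^{d-1}$. Classically no such assumption is needed: polynomial regression attains error $\mathsf{opt}+O(\eta)+\varepsilon$ in polynomial time under every input distribution [KKMS08]. This leads to the question of this paper.

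- *How well, and from how many samples, can a concentrated class be learned when the states are arbitrary?*

As in the classical theory, concentration must be measured against the data. We identify a two-outcome measurement $\{M_{+1},M_{-1}\}$ with $G=M_{+1}-M_{-1}$, and write $\rho$ for the joint state of a sample and its label.

**Definition 1.1 (Concentration).** *Let $V_{\mathcal A}$ be the real span of $\mathcal A$, and let $\|A\|_\rho^2=\operatorname{tr}(A^\dagger A\rho)$. A class $\mathcal C$ is $\eta$-concentrated around $\mathcal A$ for $\rho$ if $\min_{P\in V_{\mathcal A}}\|G-P\|_\rho\le\eta$ for every $G\in\mathcal C$.*

For a maximally mixed input, this is Definition 2.2 of [HS21a], by Parseval's identity. The state-independent version cannot be used for general inputs. Under it, all predictors $G$ supported on a fixed subspace of dimension $\lfloor\eta^22^d\rfloor$ are concentrated around the empty set.

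### 1.1 Overview of the Main Results

Two quantities govern the answer. The first is the error function

$$\Psi(\beta,\eta)=\tfrac12\sin^2\Big(\min\big\{\tfrac\pi2,\ \arccos(1-2\beta)+\arcsin\eta\big\}\Big),\qquad \beta,\eta\in[0,1].$$

The identity $\sin^2(\theta+\varphi)-\sin^2\theta=\sin\varphi\sin(2\theta+\varphi)$ gives

$$\Psi(\beta,\eta)\le2\beta(1-\beta)+\eta/2\qquad(\beta\le1/2).$$

Thus $\Psi(\beta,\eta)\le2\beta+\eta/2$ always, and $\Psi(0,\eta)=\eta^2/2$.

The second is the *incompatibility rank* $r$ of $\mathcal A$. It is half the rank over $\mathbb F_2$ of the matrix recording which pairs in $\mathcal A$ anticommute. It vanishes for compatible sets and is at most $\min\{d,m/2\}$.

**Theorem 3.2 (Abbreviated).** *There is a learner, given only $\mathcal A$, that for every labeled state $\rho$ and every class $\mathcal C$ that is $\eta$-concentrated for $\rho$ attains error $\Psi(\mathsf{opt}_{\mathcal C},\eta)+\varepsilon$. At constant confidence it uses $O\big(m(r+\log\frac1\varepsilon)/\varepsilon\big)$ samples.*

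The theorem assumes no bound on the coefficients of the approximating operators, or on any condition number.

**Optimality:** Beating $\Psi$ by any constant takes $\Omega(2^d/d)$ samples, even if $\mathcal A$ consists of two commuting strings and the learner knows $\mathcal C$ (Theorem 3.8). Learners that, like QLD, are given only $\mathcal A$ need $\Omega(mr/\varepsilon)$ samples in the worst case (Theorem 3.10). This matches Theorem 3.2 when $r\ge\log(1/\varepsilon)$. The hard degree sets are unions of three compatible sets, so compatibility covers do not control the sample complexity for general states. The same construction rules out polynomial time under a standard cryptographic assumption.

**Maximally mixed inputs:** Under the hypothesis of [HS21a], the rank disappears from the bound and polynomial time is possible (Theorem 3.11). At constant confidence the results compare as follows.

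| Result | Average input | Error | Order of samples |
|---|---|---|---|
| [HS21a] | maximally mixed | $2\,\mathsf{opt}+2\eta+\varepsilon$ | $m\log m/\varepsilon^2$ to $m^2/\varepsilon^2$ |
| Theorem 3.2 | arbitrary, unknown | $\Psi(\mathsf{opt},\eta)+\varepsilon$ | $m(r+\log\frac1\varepsilon)/\varepsilon$ |
| Theorem 3.11 | maximally mixed | $\Psi(\mathsf{opt},\eta)+\varepsilon$ | $m/\varepsilon$ |

**Open problem:** We do not know whether the term $\log(1/\varepsilon)$ is needed when $r$ is small. We also do not claim that our dependence on $\delta$ is optimal.

### 1.2 Related Works

The learning model is from [HPS21]. Later bounds for measurement classes use joint measurability [PM22] or the shadow norm [HS24]. Chen, O'Donnell, Pelecanos and Wright [COPW26, Appendix A] find a nearly best one of $N$ observables from $O(\log N/\varepsilon^2)$ copies. We use their result at constant accuracy. Our rate $1/\varepsilon$ comes from combining candidates, as in classical square-loss aggregation [LBW98, Aud07]. The classical variance bound behind that method fails for noncommuting operators, and Lemma 3.6 replaces it. Its proof uses Personick's estimator [Per71] and keeps a commutator term in the known comparison between that estimator and the pretty good measurement (see [ABR25] and the Mishra–Lami–Wilde bound in [GPS+26, Section 2.4]).

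Dimension-free shadow tomography was obtained in [JHL26, GPS+26]. In particular, [GPS+26, Section 2.4] estimates $m$ means from $n$ copies with total squared error $2m/n$, through a nonconstructive measurement. Li [Li26] achieves polynomial time with additional logarithmic factors. For maximally mixed inputs, either estimator could replace ours. The point of Theorem 3.11 is to have polynomial time without those factors, and its weak measurements follow the approach of Sinha [Sin25]. For general inputs, additive estimates of Pauli means do not by themselves give Theorem 3.2, because the regression coefficients are unbounded.

Classically, least squares followed by rounding has error about $2\,\mathsf{opt}$ [KKMS08, HS21b], and $L_1$ regression removes the factor 2 [KKMS08]. Theorem 3.8 shows that this second step has no quantum analogue for general states. Our discretization follows the sign-pattern method of [GJ95]. Lemma 3.9 is a perturbation gadget in the spirit of [KKR06].

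## 2. Preliminaries

**Notations:** We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A\rangle_\rho=\operatorname{tr}(A\rho)$. Logarithms are natural, and identity tensor factors are omitted. The symbols $X_k,Z_k$ denote Pauli operators on qubit $k$. The letter $Y$ is reserved for the label.

### 2.1 Quantum Learning Model

Labels lie in $\{-1,+1\}$. A *labeled state* is a density operator $\rho=\sum_y\rho_y\otimes|y\rangle\langle y|$, where $\rho_y\ge0$ acts on $d$ qubits and includes the probability of label $y$. The average input is $\rho_{+1}+\rho_{-1}$, and the labeling operator is $Y=\sum_yy|y\rangle\langle y|$.

A *predictor* is a Hermitian operator $G$ on the $d$ qubits with $\|G\|\le1$. It stands for the measurement $\{(I\pm G)/2\}$, whose mislabeling probability is

$$L_\rho(G)=\tfrac12\langle I-GY\rangle_\rho .$$

We put $\mathsf{opt}_{\mathcal C}=\inf_{G\in\mathcal C}L_\rho(G)$, and let $L^*(\rho)$ be the minimum over all predictors. A learner measures $\rho^{\otimes n}$, possibly collectively, and outputs a classical description of a predictor. As with QLD, the output need not belong to $\mathcal C$.

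### 2.2 Review of Pauli Operators

Pauli strings are tensor products of single-qubit Pauli matrices and identities. They form an orthonormal basis for the normalized Hilbert–Schmidt inner product, and any two commute or anticommute.

We use the symplectic normal form of a set of strings (see [BDH06]). If $\mathcal A$ has incompatibility rank $r$, then after a Clifford change of basis every string in $\mathcal A$ is diagonal on the last $d-r$ qubits. Hence the elements of $V_{\mathcal A}$ have the form

$$P_a=\sum_{x\in\{0,1\}^{d-r}}P_a(x)\otimes|x\rangle\langle x|,\qquad a\in\mathbb R^m, \tag{1}$$

where $P_a(x)$ is a Hermitian $2^r\times2^r$ matrix that is linear in $a$. The other results we quote are stated in Appendix A.

## 3. Main Results

Section 3.1 reduces learning to a least-squares benchmark, and Section 3.2 attains this benchmark for arbitrary states. Section 3.3 gives the lower bounds, and Section 3.4 treats maximally mixed inputs. Throughout, $\varepsilon,\delta\in(0,1/2)$.

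### 3.1 Mislabeling Probability and Least Squares

Define

$$R_{\mathcal A}(\rho)=\tfrac12\min_{P\in V_{\mathcal A}}\|Y-P\|_\rho^2 .$$

**Lemma 3.1.** *If $\mathcal C$ is $\eta$-concentrated around $\mathcal A$ for $\rho$, then $R_{\mathcal A}(\rho)\le\Psi(\mathsf{opt}_{\mathcal C},\eta)$.*

**Proof.** Give the Hermitian operators, modulo those with $\|A\|_\rho=0$, the inner product $\operatorname{Re}\operatorname{tr}(AB\rho)$. Fix $G\in\mathcal C$. Let $\sin\alpha$ and $\sin\varphi$ be the distances of $Y$ and $G$ from $V_{\mathcal A}$, with $\alpha,\varphi\in[0,\pi/2]$. Since $\|Y\|_\rho=1$ and $\|G\|_\rho\le1$, splitting both along $V_{\mathcal A}$ and its complement gives

$$1-2L_\rho(G)=\langle GY\rangle_\rho\le\cos\alpha\cos\varphi+\sin\alpha\sin\varphi=\cos(\alpha-\varphi).$$

So $\alpha\le\arccos(1-2L_\rho(G))+\arcsin\eta$. Now use $R_{\mathcal A}(\rho)=\frac12\sin^2\alpha$ and take the infimum over $G$. ∎

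### 3.2 Learning Algorithm for Arbitrary States

Set $H=m\,(r+\log(1/\varepsilon))$. Our main result is the following.

**Theorem 3.2.** *For every degree set $\mathcal A$ there is a learner that uses*

$$n=O\left(\frac{\big(H+\log(1/\delta)\big)\log(1/\delta)}{\varepsilon}\right)$$

*samples and, for every labeled state $\rho$, outputs with probability at least $1-\delta$ a predictor $G$ with $L_\rho(G)\le R_{\mathcal A}(\rho)+\varepsilon$. On this event,*

$$L_\rho(G)\le\Psi(\mathsf{opt}_{\mathcal C},\eta)+\varepsilon$$

*for every $\eta\in[0,1]$ and every class $\mathcal C$ that is $\eta$-concentrated around $\mathcal A$ for $\rho$.*

**Road map:** The learner has two stages. The first replaces the unbounded space $V_{\mathcal A}$ by a finite list of bounded operators. It is analyzed in Appendix B.

**Lemma 3.3.** *From $O((H+\log(1/\delta))/\varepsilon)$ samples one can construct predictors $Q_1,\dots,Q_N$, with $\log N=O(H+\log(1/\delta))$, such that with probability at least $1-\delta$,*

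$$\min_j\tfrac12\|Y-Q_j\|_\rho^2\le R_{\mathcal A}(\rho)+\varepsilon .$$

The second stage combines the members of any such list.

**Theorem 3.4.** *Given predictors $Q_1,\dots,Q_N$, one can use $O\big((\log N+\log(1/\delta))\log(1/\delta)/\varepsilon\big)$ samples to find, with probability at least $1-\delta$, a predictor $G$ with*

$$L_\rho(G)\le\min_j\tfrac12\|Y-Q_j\|_\rho^2+\varepsilon .$$

The next two subsections develop the tools for this theorem.

#### 3.2.1 Admissible Loss Observables

The algorithm maintains an observable that bounds the loss of some predictor, and lowers its expectation step by step.

Call a labeled state $\omega$ *regular* if $S=\omega_{+1}+\omega_{-1}$ is invertible. For such a state, let $Q_\omega$ be the unique Hermitian solution of

$$SQ_\omega+Q_\omega S=2(\omega_{+1}-\omega_{-1}),$$

and put $B_\omega=\frac12(Y-Q_\omega)^2$.

**Definition 3.5.** *A Hermitian operator $A\le2I$ that commutes with $Y$ is admissible if, for every regular $\omega$,*

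$$\langle A\rangle_\omega\ge L^*(\omega)+\tfrac1{24}\|A-B_\omega\|_\omega^2 .$$

With $\lambda=1/128$, define

$$A\star B=\tfrac12(A+B)-\lambda(A-B)^2 .$$

The following lemma is proved in Appendix C.

**Lemma 3.6.** *Let $A$ be admissible, and let $B=\frac12(Y-Q)^2$ for a predictor $Q$.*

*(a) There is a predictor $G$ with $\frac12(I-GY)\le A$. In particular, $A\ge0$.*

*(b) $B$ is admissible.*

*(c) $A\star B$ is admissible.*

The subtracted square in $A\star B$ pays for the variance of a measurement that compares $A$ with $B$. This is the source of the rate $1/\varepsilon$.

#### 3.2.2 Finding an Improving Candidate

Write $B_j=\frac12(Y-Q_j)^2$ and $b^*=\min_j\langle B_j\rangle_\rho$. The next lemma is proved in Appendix D.

**Lemma 3.7.** *Let $A$ be admissible, $u\in(0,1]$, $\delta'\in(0,1/2)$ and $\ell=\log(1/\delta')$. There is a procedure* `Search`$(A,u,\delta')$ *that uses $O((\log N+\ell)\ell/u)$ samples and returns an index or nothing. With probability at least $1-\delta'$, both of the following hold.*

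*(i) Any returned index $j$ satisfies $\langle A\star B_j\rangle_\rho\le\langle A\rangle_\rho-u/8$.*

*(ii) If $\langle A\rangle_\rho\ge b^*+u$, then an index is returned.*

> **Algorithm 1: Learning for arbitrary states**
>
> **Input:** Degree set $\mathcal A$, parameters $\varepsilon,\delta$, and training samples.
>
> 1. Construct $Q_1,\dots,Q_N$ by Lemma 3.3.
> 2. Set $A\leftarrow B_1$, and let $u_0$ be the power of two in $(\varepsilon/2,\varepsilon]$.
> 3. For $u=1,\frac12,\frac14,\dots,u_0$, repeat eight times: run `Search`$(A,u,\delta u_0/(16u))$ on fresh samples, and if it returns $j$, set $A\leftarrow A\star B_j$.
> 4. **Return** a predictor $G$ with $\frac12(I-GY)\le A$.

### 3.3 Lower Bounds

The error in Theorem 3.2 is optimal along the whole curve $\Psi$.

**Theorem 3.8.** *Fix $\beta\in[0,1/2)$ and $\eta,\gamma\in(0,1)$, and let $\mathcal A=\{Z_1,Z_2\}$. For all large $d$ there are a class $\mathcal C$ and a finite family of labeled states with the following properties. For each state in the family, $\mathcal C$ is $\eta$-concentrated around $\mathcal A$ and $\mathsf{opt}_{\mathcal C}=\beta$. Any learner that attains error at most $\Psi(\beta,\eta)-\gamma$ with probability at least $1/2$ on each of these states uses $\Omega(2^d/d)$ samples.*

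For the remaining bounds, call $\rho$ *$\eta$-realizable* for $\mathcal A$ if some predictor $G$ has $L_\rho(G)=0$ and $\{G\}$ is $\eta$-concentrated around $\mathcal A$ for $\rho$. An *$(\eta,\varepsilon)$-learner* for $\mathcal A$ attains error at most $\varepsilon$ with probability at least $0.9$ on every such state. When $\eta^2\le\varepsilon$, Theorem 3.2 gives one that uses $O(H/\varepsilon)$ samples.

We embed classical problems using an input register, a control qubit $0$, and work qubits $1,\dots,q$. Let $\mathcal X$ be a set of basis states of the input register. Let $K=\sum_x|x\rangle\langle x|\otimes K_x$ and $C=\sum_x|x\rangle\langle x|\otimes C_x$ be real diagonal operators on the input and work qubits. We say that $(K,C)$ *encodes* $f:\mathcal X\to\{\pm1\}$ if, for each $x\in\mathcal X$, the kernel of $K_x$ is spanned by a single basis vector $|z_x\rangle$, and $\langle z_x|C_x|z_x\rangle=(1+f(x))/2$. With $W=\sum_{k=1}^q(I-X_k)$, define

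$$P_\Lambda=|0\rangle\langle0|_0\,(\Lambda W-I)+\Lambda X_0C-2^{-q-1}\Lambda^2\,|1\rangle\langle1|_0\,(I+\Lambda K). \tag{2}$$

**Lemma 3.9.** *Suppose that $(K,C)$ encodes $f$, that $P_\Lambda\in V_{\mathcal A}$ for all $\Lambda$, and that $\eta>0$. Draw $x$ from any distribution on $\mathcal X$, and label the state $|x\rangle|0\rangle|+\rangle^{\otimes q}$ by $f(x)$. On these data, every $(\eta,\varepsilon)$-learner for $\mathcal A$ attains error at most $\varepsilon$ with probability at least $0.9$.*

The proof is in Appendix E. The lemma has two consequences.

**Theorem 3.10.** *Let $\eta>0$.*

*(a) For $r\ge2$ and $m\ge16r$, there is a degree set with at most $m$ strings and incompatibility rank at most $r$ for which every $(\eta,\varepsilon)$-learner with $\varepsilon<1/8$ uses $\Omega(mr/\varepsilon)$ samples. The set is a union of three compatible sets.*

*(b) Suppose that pseudorandom functions secure against polynomial-time quantum algorithms exist. Let $\mathcal A$ consist of all strings of weight at most three. Then no $(\eta,0.4)$-learner for $\mathcal A$ runs in time $\operatorname{poly}(d)$ and outputs its predictor as a quantum circuit.*

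### 3.4 Maximally Mixed Inputs

None of these three obstacles arises under the hypothesis of [HS21a].

**Theorem 3.11.** *Suppose that the average input is maximally mixed and that $\mathcal C$ is $\eta$-concentrated around $\mathcal A$.*

*(a) A learner given only $\mathcal A$ attains error $\Psi(\mathsf{opt}_{\mathcal C},\eta)+\varepsilon$ with probability at least $1-\delta$ from $O(m\log(1/\delta)/\varepsilon)$ samples. Training and prediction take time polynomial in $m$, $d$, $1/\varepsilon$ and $\log(1/\delta)$.*

*(b) With no restriction on time, a learner given $\mathcal C$ finds with probability at least $1-\delta$ a member of $\mathcal C$ with error at most $\mathsf{opt}_{\mathcal C}+\eta+\varepsilon$, from $O(m\log(1/\delta)/\varepsilon^2)$ samples.*

Both parts rest on the following estimate, proved in Appendix F.

**Lemma 3.12.** *Suppose that the average input is maximally mixed, and let $f_\sigma=\langle\sigma Y\rangle_\rho$ for $\sigma\in\mathcal A$. A circuit of size $\operatorname{poly}(n,m,d)$ acting on $n$ samples outputs $\hat f$ with $\mathbb E\|\hat f-f\|_2^2\le32m/n$.*

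## 4. Proofs of the Main Theorems

### 4.1 Proofs of Theorems 3.4 and 3.2

For Theorem 3.4, run lines 2–4 of Algorithm 1. By Lemma 3.6, $A$ is always admissible, so line 4 can be carried out. The probability that some call to `Search` fails is at most $8\sum_{i\ge0}\delta2^{-i}/16=\delta$. Assume that none fails. Then $\langle A\rangle_\rho$ never increases.

We claim that $\langle A\rangle_\rho\le b^*+2u$ when scale $u$ begins, and that $\langle A\rangle_\rho\le b^*+u$ when it ends. The first inequality holds for $u=1$ because $A\le2I$. While $\langle A\rangle_\rho\ge b^*+u$, each call lowers $\langle A\rangle_\rho$ by at least $u/8$. Eight calls therefore give the second inequality, which is the first inequality for the next scale. At the end,

$$L_\rho(G)\le\langle A\rangle_\rho\le b^*+\varepsilon .$$

At scale $u=2^iu_0$ we have $\ell=\log(16/\delta)+i\log2$. The total number of samples is therefore of order

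$$\frac1\varepsilon\sum_{i\ge0}2^{-i}\Big(\log N+\log\frac1\delta+i\Big)\Big(\log\frac1\delta+i\Big).$$

This proves Theorem 3.4.

For Theorem 3.2, run the whole algorithm with parameters $\varepsilon/2$ and $\delta/2$. Lemma 3.3 and Theorem 3.4 give the first assertion, and Lemma 3.1 gives the second. ∎

### 4.2 Proof of Theorem 3.8

Put $\theta=\arccos(1-2\beta)<\pi/2$. Choose $\varphi\in(0,\arcsin\eta]$ so that $\alpha=\theta+\varphi<\pi/2$ and

$$\tau:=\tfrac12\sin^2\alpha\ge\Psi(\beta,\eta)-\gamma/2 .$$

**One instance.** Let $D=2^{d-2}$, and let $u_1,\dots,u_4$ be the first four columns of a $D\times D$ unitary $U$. Define the orthonormal vectors

$$e_{+1}=|00\rangle u_1,\quad e_{-1}=|11\rangle u_2,\quad v_{+1}=|01\rangle u_3,\quad v_{-1}=|01\rangle u_4,$$

and set $\psi_y(t)=\cos t\,e_y+\sin t\,v_y$. In the labeled state $\rho_U$, the label $y$ is uniform and the input is $\psi_y(\alpha)$.

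On the span of $e_y$ and $v_y$, let $G_U$ be $y$ times the reflection that sends $\psi_y(\alpha)$ to $\psi_y(\varphi)$. Let $G_U$ vanish on the complement of these two planes. Then

$$L_{\rho_U}(G_U)=(1-\cos\theta)/2=\beta .$$

The operator $P=\frac{\cos\varphi}{2\cos\alpha}(Z_1+Z_2)$ satisfies $P\psi_y(\alpha)=y\cos\varphi\,e_y$. Hence $\|G_U-P\|_{\rho_U}=\sin\varphi\le\eta$.

**A random instance.** Let $U$ be Haar distributed. The mean input for label $+1$ is

$$\big(\cos^2\alpha\,|00\rangle\langle00|+\sin^2\alpha\,|01\rangle\langle01|\big)\otimes I/D,$$

and for label $-1$ it is the same with $11$ in place of $00$. These two states differ by $2\cos^2\alpha$ in trace norm. So $\mathbb E L_{\rho_U}(G)\ge\tau$ for every fixed predictor $G$. For fixed $U'$, the operator $G_{U'}^2$ is a projection of rank four, so $\mathbb E\|G_{U'}\|_{\rho_U}^2\le4/D$.

Both $L_{\rho_U}(G)$ and $\|G_{U'}\|_{\rho_U}$ are 1-Lipschitz in $U$ for the Frobenius norm. Put $\eta'=\min\{\eta,1-2\beta\}$. By Fact A.5, there is $c=c(\beta,\eta,\gamma)>0$ such that for large $D$ each of the events

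$$L_{\rho_U}(G)\le\tau-\gamma/4,\qquad\|G_{U'}\|_{\rho_U}>\eta'$$

has probability at most $p=e^{-cD}$.

**The family.** Draw $N=\lfloor p^{-1/3}\rfloor$ independent Haar unitaries, giving states $\rho_i$ and predictors $G_i$. Let $\mathcal C=\{G_1,\dots,G_N\}$. Except with probability $N^2p=o(1)$, we have $\|G_j\|_{\rho_i}\le\eta'$ for all $i\ne j$. In that case $G_j$ is within $\eta$ of $0\in V_{\mathcal A}$, and $L_{\rho_i}(G_j)\ge(1-\eta')/2\ge\beta$. So for every $\rho_i$, the class is $\eta$-concentrated and $\mathsf{opt}_{\mathcal C}=\beta$.

Take a $\gamma/2$-net of all predictors in operator norm, of size at most $(5/\gamma)^{16D^2}$. The probability that some net point has loss at most $\tau-\gamma/4$ on $D^2$ or more of the states is at most

$$(5/\gamma)^{16D^2}(Np)^{D^2}=o(1).$$

Fix a family for which neither exceptional event occurs. Then every predictor has loss at most $\tau-\gamma/2$ on fewer than $D^2$ of the states.

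**Counting.** A learner with $n$ samples is a POVM $M$ on a space of dimension $2^{(d+1)n}$. Let $\mathcal G_i$ be the set of predictors with loss at most $\Psi(\beta,\eta)-\gamma\le\tau-\gamma/2$ on $\rho_i$. Since $\rho_i^{\otimes n}\le I$,

$$\frac N2\le\sum_i\operatorname{tr}\big(M(\mathcal G_i)\rho_i^{\otimes n}\big)\le\sum_i\operatorname{tr}M(\mathcal G_i)\le D^2\,2^{(d+1)n}.$$

As $\log N=\Omega(2^d)$, this gives $n=\Omega(2^d/d)$. ∎

### 4.3 Proof of Theorem 3.10

**Part (a).** Let $q=r-1$, and let $T$ be the largest power of two not exceeding $m/4$. The input register consists of an address with $T$ basis states and $q$ selector qubits. The input $(t,j)\in\mathcal X=[T]\times[q]$ has address $t$, selector $j$ equal to one, and all other selectors equal to zero.

Let $b_j=(I-Z_j)/2$ act on work qubit $j$, and let $b_j'=(I-Z_j')/2$ act on selector $j$. Given any $f:\mathcal X\to\{\pm1\}$, put $a_t=\sum_j2^{j-1}(1+f(t,j))/2$ and

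$$K=\sum_{j=1}^q2^{j-1}b_j-\sum_ta_t|t\rangle\langle t|,\qquad C=\sum_{j=1}^qb_j'b_j .$$

On input $(t,j)$, the kernel of $K$ is spanned by the binary expansion of $a_t$, and $C$ reads its $j$th bit. So $(K,C)$ encodes $f$.

For all $f$ and $\Lambda$, the operator (2) lies in the span of three compatible sets:

- the products of $I$ or $Z_0$ with one of $I,X_1,\dots,X_q$;
- the products of $X_0$ with one of $I,Z_j,Z_j',Z_jZ_j'$, for $j\in[q]$;
- the products of $I$ or $Z_0$ with one of $Z_1,\dots,Z_q$ or with a diagonal string on the address.

Their union $\mathcal A$ has at most $2T+7q+3\le m$ elements. Its strings are diagonal outside $q+1=r$ qubits, so its incompatibility rank is at most $r$.

By Lemma 3.9, an $(\eta,\varepsilon)$-learner for $\mathcal A$ learns all Boolean functions on $M=Tq\ge mr/16$ points from classical examples. We finish as in [EHKV89]. Put mass $1-8\varepsilon$ on one point, spread the rest uniformly over the other $M-1$ points, and choose $f$ uniformly at random.

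If $n\le(M-1)/(32\varepsilon)$, each light point is unseen with probability at least $3/4$. The average error on the light points then has expectation at least $3/8$, so it exceeds $1/4$ with probability at least $1/6$. On that event the loss exceeds $2\varepsilon$, which contradicts the guarantee for some $f$. Hence $n=\Omega(mr/\varepsilon)$.

**Part (b).** Let $f$ be a member of a pseudorandom family. Compute $(1+f)/2$ by a circuit of $q$ NAND gates, where $q$ is polynomial in the input length and does not depend on the key. Assign a work qubit to each gate.

For a gate with input bits $a,b$ and output bit $1-c$, the quadratic

$$ab-2(a+b)c+3c$$

is zero if the gate is evaluated correctly, and is at least one otherwise. Let $K$ be the sum of these penalties, and let $C$ read the output wire. Then $(K,C)$ encodes $f$, and (2) contains only strings of weight at most three.

Suppose that an efficient learner exists. Given an oracle, prepare the samples of Lemma 3.9 for uniform inputs and run the learner. Then test its output circuit against the oracle on a fresh uniform input. For an oracle from the family, the prediction is correct with probability at least $0.9\cdot0.6=0.54$. For a random function, it is correct with probability at most $1/2+o(1)$. This contradicts pseudorandomness. ∎

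### 4.4 Proof of Theorem 3.11

Let $\xi\in(0,1)$. Run the circuit of Lemma 3.12 on $O(m/\xi^2)$ samples, so that its error is at most $\xi/3$ with probability at least $3/4$. Repeat $O(\log(1/\delta))$ times, and choose an estimate that lies within $2\xi/3$ of more than half of the estimates. By Hoeffding's inequality, with probability at least $1-\delta$ such an estimate $\hat f$ exists and satisfies $\|\hat f-f\|_2\le\xi$.

**Part (a).** Take $\xi^2=\varepsilon$, and set $\hat P=\sum_{\sigma\in\mathcal A}\hat f_\sigma\sigma$ and $g(p)=2p/(1+p^2)$. For $y=\pm1$,

$$\frac{1-yg(p)}2=\frac{(y-p)^2}{2(1+p^2)}\le\frac{(y-p)^2}2 .$$

The operators $Y$ and $\hat P$ commute, and the strings in $\mathcal A$ are orthonormal for $\|\cdot\|_\rho$. Therefore

$$L_\rho(g(\hat P))\le\tfrac12\|Y-\hat P\|_\rho^2=R_{\mathcal A}(\rho)+\tfrac12\|\hat f-f\|_2^2\le R_{\mathcal A}(\rho)+\varepsilon/2 .$$

To predict, estimate an eigenvalue $p$ of $\hat P$ by Hamiltonian simulation and phase estimation, and output $+1$ with probability $(1+g(p))/2$. Since $\|\hat f\|_1\le2\sqrt m$ and $g$ is 2-Lipschitz, this implements $g(\hat P)$ to accuracy $\varepsilon/2$ in polynomial time. Lemma 3.1 completes the proof.

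**Part (b).** Take $\xi=\varepsilon/2$. If $G\in\mathcal C$ has Pauli coefficients $g_\sigma$, Cauchy–Schwarz gives

$$\Big|1-2L_\rho(G)-\sum_{\sigma\in\mathcal A}g_\sigma\hat f_\sigma\Big|\le\eta+\xi .$$

A member of $\mathcal C$ that maximizes the sum to within $\xi$ has loss at most $\mathsf{opt}_{\mathcal C}+\eta+3\xi/2$. ∎

## Appendices

### A. Useful Known Results

**Fact A.1 (Warren's bound; see [GJ95]).** *A list of $M\ge m$ real polynomials of degree at most $t\ge1$ in $m$ variables takes at most $(8etM/m)^m$ sign vectors in $\{-,0,+\}^M$.*

**Fact A.2 ([BEHW89]).** *Suppose that a family of subsets of a finite probability space has at most $\Pi$ distinct traces on any $2k$ points, and that $k\ge8/\nu$. The probability that $k$ independent points miss some member of measure greater than $\nu$ is at most $2\Pi\,2^{-\nu k/2}$.*

**Fact A.3 ([FR15]).** *For every finite-dimensional state $\Omega_{JBC}$ there is a channel $\mathcal R:B\to JB$ such that the squared fidelity of $\Omega_{JBC}$ and $\mathcal R(\Omega_{BC})$ is at least $e^{-I(J:C|B)}$. In particular, their trace distance is at most $\sqrt{I(J:C|B)}$.*

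**Fact A.4 ([COPW26]).** *Given operators $0\le E_1,\dots,E_N\le I$, there is a measurement on $n$ copies whose outcome $\hat\jmath$ satisfies, for every state $\omega$,*

$$\mathbb E\langle E_{\hat\jmath}\rangle_\omega\ge\max_j\langle E_j\rangle_\omega-\sqrt{(\log N)/n}.$$

**Proof.** We include an argument for this form of the result. The expected shortfall is affine in the POVM and in a prior on $\omega$, and the $N$-outcome POVMs form a compact convex set. By the minimax theorem [Sio58], it suffices to treat a known, finitely supported prior.

Let $J$ be a maximizing index for $\omega$. Let $\Omega=\mathbb E[|J\rangle\langle J|\otimes\omega^{\otimes n}]$, with copies $C_1,\dots,C_n$. The chain rule gives $\sum_tI(J:C_t|C_{<t})\le\log N$, so some term is at most $(\log N)/n$. For that $t$, apply the channel of Fact A.3 to $C_{<t}$ and measure the recovered index. The effect $\sum_j|j\rangle\langle j|\otimes E_j$ on $JC_t$ has mean $\mathbb E\max_j\langle E_j\rangle_\omega$ in $\Omega$, and mean $\mathbb E\langle E_{\hat\jmath}\rangle_\omega$ in the recovered state. These differ by at most the trace distance. ∎

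**Fact A.5 ([Mec19, Chapter 5]).** *There is an absolute constant $c_0>0$ with the following property. If $U$ is a Haar unitary of size $D\ge4$ and $F$ is 1-Lipschitz for the Frobenius norm, then $\mathbb P\{F(U)\ge\mathbb EF(U)+t\}\le e^{-c_0Dt^2}$ for all $t>0$.*

### B. Proof of Lemma 3.3

**Bounded replacements.** Let $\chi(p)=p$ for $|p|\le1$, and $\chi(p)=1/p$ otherwise. Then $|\chi|\le1$, and $|y-\chi(p)|\le|y-p|$ for $y=\pm1$. Hence $\chi(P)$ is a predictor, and

$$\|Y-\chi(P)\|_\rho\le\|Y-P\|_\rho . \tag{3}$$

With $g(p)=2p/(1+p^2)$, we have $\chi=g/(1+\sqrt{1-g^2})$. For $A,B\ge0$, we have $\|\sqrt A-\sqrt B\|\le\|A-B\|^{1/2}$ and $\|(I+A)^{-1}-(I+B)^{-1}\|\le\|A-B\|$. So for Hermitian $P,P'$ and $\xi\le1$,

$$\|g(P)-g(P')\|\le\xi\quad\Longrightarrow\quad\|\chi(P)-\chi(P')\|\le\xi+\sqrt{2\xi}\le3\sqrt\xi . \tag{4}$$

**Patterns.** Use the form (1), and put $D=2^r$ and $\xi=(\varepsilon/12)^2$. The entries of $g(P_a(x))$ have $2D^2$ real and imaginary parts, all in $[-1,1]$. The *pattern* of $a$ at $x$ records whether each of them is below, equal to or above each multiple of $\xi/(2D)$ in $[-1,1]$. If $a$ and $a'$ have the same pattern at $x$, then

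$$\|g(P_a(x))-g(P_{a'}(x))\|_F\le\xi .$$

By Cramer's rule, $g(P_a(x))$ is a matrix of polynomials in $a$ of degree at most $2D-1$, divided by the positive polynomial $\det(I+P_a(x)^2)$. A pattern is therefore the sign vector of at most $10D^3/\xi$ polynomials of degree at most $2D$. By Fact A.1, for $k\ge m$ the number of joint patterns on any $2k$ points is at most

$$\Pi=\Big(\frac{1000\,kD^4}{\xi m}\Big)^m .$$

Using $\log t\le t$, we get

$$\log\Pi\le\frac{\varepsilon k}{100}+m\log\frac{10^5D^4}{\xi\varepsilon}=\frac{\varepsilon k}{100}+O(H). \tag{5}$$

**The list.** Take $k=\lceil c_1(H+\log(1/\delta))/\varepsilon\rceil$ for a large absolute constant $c_1$, and measure the register $x$ on $k$ samples. For each joint pattern that occurs on the observed points, choose one representative $a$ and put $\chi(P_a)$ on the list. By (5), $\log N=O(H+\log(1/\delta))$.

Let $a^*$ attain $R_{\mathcal A}(\rho)$. For each $a$, consider the set of $x$ at which $a$ and $a^*$ have different patterns. Apply Fact A.2 to these sets with $\nu=\varepsilon/4$. By (5), the failure probability is at most $\delta$ when $c_1$ is large. Outside the failure event, the representative $a$ of the pattern of $a^*$ agrees with $a^*$ except on a set of $x$ of probability at most $\varepsilon/4$.

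The operators $\frac12(Y-\chi(P_a))^2$ and $\frac12(Y-\chi(P_{a^*}))^2$ are block diagonal in $x$. Where the patterns agree, their blocks differ in norm by at most $2\cdot3\sqrt\xi=\varepsilon/2$, by (4). Elsewhere they differ by at most 2. Their expectations thus differ by at most $\varepsilon$, and (3) completes the proof. ∎

### C. Proof of Lemma 3.6

**Part (a).** Regular states are dense and $L^*$ is continuous. So $\langle A\rangle_\omega\ge L^*(\omega)$ for all labeled states $\omega$. By the minimax theorem,

$$\min_G\max_\omega\big\langle\tfrac12(I-GY)-A\big\rangle_\omega=\max_\omega\big(L^*(\omega)-\langle A\rangle_\omega\big)\le0 .$$

The operator on the left commutes with $Y$, so its maximum over labeled states is its largest eigenvalue.

**Part (b).** Clearly $0\le B\le2I$ and $B$ commutes with $Y$. We prove the stronger inequality

$$\langle B\rangle_\omega\ge L^*(\omega)+\tfrac1{12}\|B-B_\omega\|_\omega^2 . \tag{6}$$

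Fix a regular $\omega$, and write $S=\omega_{+1}+\omega_{-1}$ and $F=\omega_{+1}-\omega_{-1}$, so that $-S\le F\le S$. If $Q_\omega v=tv$, the defining equation gives $t\langle v,Sv\rangle=\langle v,Fv\rangle$. Hence $\|Q_\omega\|\le1$. Put

$$E=Q-Q_\omega,\qquad e=\|E\|_\omega,\qquad s=\|Q_\omega S^{1/2}-S^{1/2}Q_\omega\|_F,$$

and let $c=\operatorname{tr}(SQ_\omega^2)=\operatorname{tr}(FQ_\omega)$. The defining equation also gives $2\operatorname{tr}(FQ)=\operatorname{tr}\big(S(Q_\omega Q+QQ_\omega)\big)$. Expanding the square yields

$$\langle B\rangle_\omega=\tfrac12(1-c)+\tfrac12e^2 . \tag{7}$$

Next consider the pretty good measurement $T=S^{-1/2}FS^{-1/2}$, which is a predictor. Since $\operatorname{tr}(Q_\omega S^{1/2}Q_\omega S^{1/2})=c-s^2/2$,

$$0\le\|S^{1/4}(T-Q_\omega)S^{1/4}\|_F^2=\operatorname{tr}(TF)-2c+(c-s^2/2).$$

As $L_\omega(T)=\frac12(1-\operatorname{tr}(TF))$, it follows that

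$$L^*(\omega)\le\tfrac12(1-c)-\tfrac14s^2 . \tag{8}$$

Finally, $2(B-B_\omega)=(Q-2Y)E+EQ_\omega$. The first term has $\|\cdot\|_\omega$ norm at most $3e$. For the second, moving $Q_\omega$ past $S^{1/2}$ gives

$$\|EQ_\omega S^{1/2}\|_F\le\|ES^{1/2}Q_\omega\|_F+\|E\|s\le e+2s .$$

So $\|B-B_\omega\|_\omega\le2e+s$. By Cauchy–Schwarz, (7) and (8),

$$(2e+s)^2\le12\big(\tfrac12e^2+\tfrac14s^2\big)\le12\big(\langle B\rangle_\omega-L^*(\omega)\big),$$

which is (6).

**Part (c).** The operator $A\star B$ commutes with $Y$ and is at most $2I$. By part (a), $\|A-B\|\le2$. Fix a regular $\omega$, and let $a,b,w,\mu$ be the $\|\cdot\|_\omega$ norms of

$$A-B_\omega,\qquad B-B_\omega,\qquad A-B,\qquad\tfrac12(A+B)-B_\omega,$$

respectively. The parallelogram law gives $\mu^2=(a^2+b^2)/2-w^2/4$, and the triangle inequality gives $\mu\le b+w/2$. From the admissibility of $A$ and (6),

$$24\big(\langle A\star B\rangle_\omega-L^*(\omega)\big)\ge\tfrac12a^2+b^2-24\lambda w^2=\mu^2+\tfrac12b^2+\big(\tfrac14-24\lambda\big)w^2 .$$

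On the other hand, $\|(A-B)^2\|_\omega\le2w$ and $4\lambda wb\le b^2/2+8\lambda^2w^2$. Therefore

$$\|A\star B-B_\omega\|_\omega^2\le(\mu+2\lambda w)^2\le\mu^2+\tfrac12b^2+(2\lambda+12\lambda^2)w^2 .$$

For $\lambda=1/128$ we have $26\lambda+12\lambda^2\le1/4$, which proves admissibility. ∎

### D. Proof of Lemma 3.7

For each $j$, let $\Delta_j=B_j-A$, $\mu_j=\langle\Delta_j\rangle_\rho$ and $v_j=\langle\Delta_j^2\rangle_\rho$. Then $\|\Delta_j\|\le2$ and

$$\langle A\star B_j\rangle_\rho-\langle A\rangle_\rho=\tfrac12(\mu_j-2\lambda v_j). \tag{9}$$

**One test.** Test $j$ acts on a block of $k=\lceil20/(\lambda u)\rceil$ samples. It measures $\Delta_j-\lambda\Delta_j^2$ on each sample, and accepts if the average $\bar\zeta$ of the outcomes is at most $-u/2$.

One outcome has mean $\mu_j-\lambda v_j$ and variance at most $(1+2\lambda)^2v_j\le2v_j$. Since $(\lambda v_j+u/4)^2\ge\lambda v_ju$, Chebyshev's inequality shows that with probability at least $0.9$,

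$$\mu_j-2\lambda v_j-u/4\le\bar\zeta\le\mu_j+u/4 .$$

Let $p_j$ be the acceptance probability. If $\mu_j\le-u$, then $p_j\ge0.9$. If $p_j>0.1$, then $\mu_j-2\lambda v_j\le-u/4$, so $j$ satisfies (i) by (9).

**The search.** Apply Fact A.4 to the accepting effects of the $N$ tests and the state $\rho^{\otimes k}$. With $O(\log N)$ blocks, the expected shortfall is at most $0.1$. Under the hypothesis of (ii), some $\mu_j\le-u$, so the outcome satisfies $\mathbb Ep_{\hat\jmath}\ge0.8$. By Markov's inequality, $p_{\hat\jmath}\ge0.6$ with probability at least $1/2$.

Repeat this $O(\ell)$ times. Run the test of each resulting index on $O(\ell)$ fresh blocks, and return any index whose acceptance frequency is at least $0.35$.

With probability at least $1-\delta'$, all frequencies are within $0.2$ of their means and, under the hypothesis of (ii), some selected index has $p_j\ge0.6$. On this event every returned index has $p_j\ge0.15$, which gives (i). An index with $p_j\ge0.6$ has frequency at least $0.4$, which gives (ii). The procedure uses $O((\log N+\ell)\ell)$ blocks. ∎

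### E. Proof of Lemma 3.9

Fix $x\in\mathcal X$ and restrict to its block. Let $\phi=|+\rangle^{\otimes q}$, which spans the kernel of $W$. For large $\Lambda$, the inverse $R_\Lambda=(I+\Lambda K_x)^{-1}$ exists, and it tends to $|z_x\rangle\langle z_x|$ as $\Lambda\to\infty$. Put

$$E=2^{q+1}C_x|z_x\rangle\langle z_x|C_x-I .$$

Then $\langle\phi,E\phi\rangle=f(x)$. So $f(x)\phi-E\phi$ is orthogonal to $\ker W$, and equals $Ww$ for some vector $w$. Define

$$a=\phi+w/\Lambda,\qquad b=2^{q+1}\Lambda^{-1}R_\Lambda C_xa,\qquad\psi_x=|0\rangle a+|1\rangle b .$$

Then $\psi_x\to|0\rangle\phi$. By the choice of $b$, the $|1\rangle$ component of $P_\Lambda\psi_x$ is zero. Its $|0\rangle$ component is

$$Ww+(2^{q+1}C_xR_\Lambda C_x-I)a\ \longrightarrow\ f(x)\phi .$$

Hence $\|(P_\Lambda-f(x))\psi_x\|\to0$.

Let $\rho_\Lambda$ be the labeled state with input $|x\rangle\psi_x/\|\psi_x\|$ and label $f(x)$, where $x$ has the given distribution. The predictor $G=\sum_{x\in\mathcal X}f(x)|x\rangle\langle x|$ has zero loss on $\rho_\Lambda$, and $\|G-P_\Lambda\|_{\rho_\Lambda}\to0$. So $\rho_\Lambda$ is $\eta$-realizable for all large $\Lambda$.

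Moreover, $\rho_\Lambda$ tends in trace norm to the labeled state $\rho_\infty$ of the lemma. The learner's sample size does not depend on $\Lambda$, so its output distributions converge in total variation. The losses converge uniformly over predictors. Thus on $\rho_\infty$, for every $\xi>0$, the loss is at most $\varepsilon+\xi$ with probability at least $0.9$. Let $\xi\to0$. ∎

### F. Proof of Lemma 3.12

Let $\Sigma_1,\dots,\Sigma_m$ be the operators $\sigma Y$ for $\sigma\in\mathcal A$, and let $f_t=\langle\Sigma_t\rangle_\rho$. These operators are distinct nonidentity Pauli strings on $d+1$ qubits. Since $\rho\le2^{-d}I$, Parseval's identity gives

$$\sum_{\Sigma\ne I}\langle\Sigma\rangle_\rho^2=2^{d+1}\operatorname{tr}\rho^2-1\le1 . \tag{10}$$

The same bound holds for every unitary conjugate of $\rho$.

**The circuit.** Let $h=\lceil\sqrt n\rceil$, and let $\phi(j)$, $j\in\mathbb Z$, be the unit vector proportional to $\max\{h-|j|,0\}$. For $t=1,\dots,m$, prepare an integer register in the state $\phi$. Coherently add to it the eigenvalue of $\Sigma_t$ on each of the $n$ samples. Measure the register, and divide the result by $n$ to obtain $\hat f_t$. All steps use the same $n$ samples.

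**The disturbance.** Let $\Pi_a$ be the spectral projections of the sum of the $n$ copies of $\Sigma_t$. Step $t$ has Kraus operators $\sum_a\phi(j-a)\Pi_a$. If its outcome is ignored, it multiplies the $(a,b)$ block of the state by

$$\sum_j\phi(j-a)\phi(j-b)=\mathbb Ee^{i\theta_t(a-b)},$$

where $\theta_t$ has the even density $|\sum_j\phi(j)e^{ij\theta}|^2/(2\pi)$ on $[-\pi,\pi]$. So the step acts as conjugation of every sample by the same random unitary $e^{i\theta_t\Sigma_t}$, and the angles of different steps are independent.

The squared norm of the unnormalized vector is $(2h^3+h)/3$. Hence

$$\kappa:=\mathbb E(1-\cos2\theta_t)=\tfrac12\sum_j\big(\phi(j+2)-\phi(j)\big)^2\le\frac{4h}{(2h^3+h)/3}\le\frac6n .$$

Also $\kappa\le1$, because $\phi\ge0$.

Let $c_t(\Sigma)$ be the mean of $\Sigma$ on one sample after the first $t$ rotations, as a function of the angles. If $\Sigma$ commutes with $\Sigma_t$, then $c_t(\Sigma)=c_{t-1}(\Sigma)$. Otherwise,

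$$c_t(\Sigma)=\cos(2\theta_t)\,c_{t-1}(\Sigma)\pm\sin(2\theta_t)\,c_{t-1}(\Sigma'),$$

where $\Sigma'$ is the string proportional to $\Sigma\Sigma_t$. Given the earlier angles, this has mean $(1-\kappa)c_{t-1}(\Sigma)$ and variance at most $2\kappa\big(c_{t-1}(\Sigma)^2+c_{t-1}(\Sigma')^2\big)$.

The map $\Sigma\mapsto\Sigma'$ is injective, so by (10) these conditional variances sum over $\Sigma$ to at most $4\kappa$. By the law of total variance, the variance of $c_t(\Sigma)$ is at most the sum of its expected conditional variances in steps $1,\dots,t$. Therefore

$$\sum_t\operatorname{Var}c_{t-1}(\Sigma_t)\le4\kappa m .$$

For the bias, (10) gives

$$\sum_t\big(\mathbb Ec_{t-1}(\Sigma_t)-f_t\big)^2\le\big(1-(1-\kappa)^m\big)^2\le\kappa m .$$

**The readings.** Given $\theta_1,\dots,\theta_{t-1}$, the variable $n\hat f_t$ is a sum of $n$ independent signs of mean $c_{t-1}(\Sigma_t)$, plus independent centered noise of variance at most $n$. So the conditional variance of $\hat f_t$ is at most $2/n$. Altogether,

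$$\mathbb E\|\hat f-f\|_2^2\le\frac{2m}n+5\kappa m\le\frac{32m}n .\qquad∎$$
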